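# The Cost of Keeping Data Valuation Equitable under the Right to Be Forgotten

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model market pays data owners by their Shapley values, or by the S-Shapley values of Xia et al. when the training data is sharded. An owner who exercises the right to be forgotten can change the values of all the others. In this paper, we determine, up to logarithmic factors, how many utility evaluations are needed to keep the values current. For $n$ owners, $m$ shards, and any monotone utility, we maintain all values within $\ell_1$ error $\epsilon$ through any adaptive sequence of $n$ exits, using $\tilde O(\sqrt{nm}/\epsilon^2)$ amortized evaluations per exit. For ordinary Shapley value this is $\tilde O(\sqrt n/\epsilon^2)$, against $\tilde O(n/\epsilon^2)$ for recomputation. We prove a matching lower bound for equal shards of every size at least two, even after polynomial preprocessing. Finally, we show that the saving disappears if the published values must themselves be unlearned: at error of order $1/\log n$, this requires $\tilde\Omega(n)$ evaluations per exit.

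## 1 INTRODUCTION

**Equitable data valuation** divides the utility of a model among the owners of its training data. The standard rule is Shapley value [9, 20]. Its cost is dominated by utility evaluations, since each one trains and tests a model on a coalition of owners.

**The right to be forgotten** makes valuation a recurring task. Xia et al. [24] studied markets in which training is sharded to support unlearning [4]. They introduced S-Shapley value for such markets and proposed updating it by estimating its change after each exit. Their experiments show that this is much faster than starting over.

**Gaps and Challenges.** The error bounds in [24] depend on the range of the utility differences, which can be as large as the range of the utility itself. Two questions remain.

- *The cost of updating.* A single exit can move a constant fraction of the total payoff. *Over a long sequence of exits, how much cheaper than recomputation can updating be, and how does the answer depend on the sharding?*
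- *The cost of forgetting.* An updated estimate still contains information computed from erased data. *Can the valuation itself be unlearned for less than the cost of recomputing it?*

**Contributions.** We answer both questions for monotone utilities. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $n$, $1/\epsilon$, and the inverse failure probability. Our main result is that, for $m$ equal shards of size at least two and $k$ at least polylogarithmic in $n$, the optimal number of evaluations for $k$ exits is

$$\tilde\Theta\Big(\min\{k,\sqrt{nm}\}\cdot\frac{n}{\epsilon^2}\Big).$$

Thus Shapley value ($m=1$) can be maintained until the market is empty for the price of about $\sqrt n$ recomputations. Sharding raises this price, and shards of size two remove the saving altogether. The individual results are as follows.

- We construct an unbiased estimator of the change in value whose variances sum to $\tilde O(\sqrt{nm})$ along any exit sequence. The values themselves move by only $\tilde O(\sqrt{nm})$ in total (Lemma 4.4, Theorem 4.5).
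- We give an update algorithm attaining the bound above. It never evaluates erased data, and owners may choose when to exit after seeing their values (Theorem 5.1). It extends to non-monotone utilities of stable learners (Corollary 5.2).
- We prove the matching lower bound (Theorem 6.2).
- We prove that unlearning the published values takes $\tilde\Omega(n)$ evaluations per exit (Theorem 6.4).

**Organization.** Section 2 reviews related work, and Section 3 states the problem. Section 4 analyzes how S-Shapley value changes. Section 5 gives the algorithm, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 RELATED WORK

In this section, we place our results in the two relevant areas and credit the techniques we build on.

**Data valuation.** Estimators for bounded utilities attain $\ell_2$ error $\eta$ with $\tilde O(n/\eta^2)$ evaluations [14, 16]. For monotone utilities, sampling the pivotal player [21] by binary search gives $\ell_1$ error $\epsilon$ with $\tilde O(n/\epsilon^2)$ evaluations. We regard this as folklore and use it as the baseline. S-Shapley value coincides with Owen's value for games with a priori unions [18].

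The closest earlier work is on delta-based updates [24, 25, 27]. Yang et al. [26] maintain values when each task depends on few owners, and Khani and Assent [15] do so for aggregates over sliding windows. To our knowledge, no earlier work proves a sublinear amortized bound for all monotone utilities, or a lower bound for updating.

**The right to be forgotten.** Ginart et al. [12] require the output after a deletion to be distributed as if it had been computed from the remaining data. Gupta et al. [13] study deletion requests that depend on earlier outputs, and Cianfarani and Cohen [6] study requests guided by Shapley values. These works concern models. We impose the same requirements on valuations.

**Techniques.** Representing pivots through continuous random times goes back to Barlow and Proschan [1]. Differentiating one part of a function directly and treating the rest by integration by parts is the localization idea of Fournié et al. [8]. Our hierarchy of estimates adapts multilevel Monte Carlo [10] and the difference-estimator framework of Woodruff and Zhou [23]. The lower bounds use polynomial designs [17], addressing constructions like those in monotonicity testing [3, 7], and the Fisher information method of Barnes, Han, and Özgür [2]. The new ingredients are the estimator of Definition 4.3, its total variance bound, and the two hard families of utilities.

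## 3 PRELIMINARIES

In this section, we define the value (Section 3.1), state the requirements on updates (Section 3.2), and record two known inequalities (Section 3.3).

**Table 1: Frequently used notation.**

| Notation | Definition |
|---|---|
| $N=\{1,\dots,n\}$ | the data owners |
| $d_1,\dots,d_m$ | the shards, which partition $N$ |
| $s_j$ | the size of $d_j$ |
| $R$ | $\sum_j\sqrt{s_j}$, so that $\max\{m,\sqrt n\}\le R\le\sqrt{nm}$ |
| $\mathcal U$ | the utility function |
| $\mathrm{SSV}(A)$ | the vector of S-Shapley values when $A$ remains |
| $e_i$, $H_k$ | a standard basis vector, the $k$-th harmonic number |

### 3.1 S-Shapley Value

A utility is a function $\mathcal U:2^N\to[0,1]$ with $\mathcal U(\emptyset)=0$. It is *monotone* if $\mathcal U(S)\le\mathcal U(S')$ whenever $S\subseteq S'$. Utilities are monotone unless stated otherwise.

A random *sharded permutation* orders the shards uniformly and, independently, orders the owners within each shard uniformly. Let $S_i$ be the set of owners before $i$. For $A\subseteq N$, define

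$$\mathrm{SSV}_i(A)=\mathbb E\big[\mathcal U((S_i\cup\{i\})\cap A)-\mathcal U(S_i\cap A)\big].\tag{1}$$

Restricting the permutation to $A$ gives a random sharded permutation of $A$. Hence (1) is the S-Shapley value [24] of the remaining market for $i\in A$, and it is zero for $i\notin A$. Both $m=1$ and $m=n$ give ordinary Shapley value, which we always treat as the case $m=1$.

### 3.2 Desiderata for Updating

Owners exit one at a time. An algorithm has black-box access to $\mathcal U$ and publishes a vector at the start and after every exit. Its *cost* is the number of utility evaluations.

**D1. Accuracy.** An algorithm is *$\epsilon$-accurate* if, for every utility and fixed exit sequence, each published vector is within $\ell_1$ distance $\epsilon$ of the true one with probability at least $2/3$. This distance measures the total misallocated payoff.

**D2. No access.** Every evaluated coalition consists of owners who have not exited.

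**D3. Forgetting.** An algorithm is *$\nu$-forgetting* if the following holds for every fixed exit sequence, with remaining set $A$. For any two utilities that agree on all subsets of $A$, the laws of the vector published for $A$ are within total variation distance $\nu$.

Exact unlearning in the sense of [12] implies D3 with $\nu=0$. Our algorithm satisfies D2 and a stronger form of D1. Our lower bounds do not assume D2.

### 3.3 Probabilistic Tools

Besides the Chernoff and Hoeffding bounds, we use the following results.

**Fact 3.1** (Pinelis [19]; see [22, Lemma 2]). *Let $Z$ be a random vector with $\|Z\|_2\le b$ and $\mathbb E\|Z\|_2^2\le V$, and let $\lambda=\ln(2/\beta)$. With probability at least $1-\beta$, the mean of $M$ independent copies of $Z$ is within $\ell_2$ distance $\sqrt{2V\lambda/M}+2b\lambda/M$ of $\mathbb EZ$.*

**Fact 3.2** (van Trees inequality; see [2, 11]). *Let $\theta$ have density $\Delta^{-1}\cos^2(\pi\theta/(2\Delta))$ on $[-\Delta,\Delta]$. Suppose an observation takes finitely many values, with probabilities $P_\theta$ that are positive and continuously differentiable in $\theta$. Let $\mathcal I(\theta)=\mathbb E_\theta(\partial_\theta\ln P_\theta)^2$. Every estimator satisfies*
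$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{\mathbb E\,\mathcal I(\theta)+\pi^2/\Delta^2}.$$

## 4 THE CHANGE OF S-SHAPLEY VALUE

In this section, we express S-Shapley value through pivots (Section 4.1), estimate its change (Section 4.2), and bound its total movement (Section 4.3).

### 4.1 Pivot Sampling

A *probe* has three independent parts:

- a threshold $h$, uniform on $(0,1)$;
- a uniform order $\rho$ of the shards;
- independent times $y_1,\dots,y_n$ with the Laplace density $\frac12e^{-|y|}$.

Ordering the shards by $\rho$, and each shard by increasing time, gives a random sharded permutation. The *pivot* $I(A)$ is the last owner of the shortest prefix $S$ with $\mathcal U(S\cap A)>h$. If no prefix qualifies, we set $I(A)=\bot$ and $e_\bot=0$.

**Lemma 4.1.** *We have $\mathbb E\,e_{I(A)}=\mathrm{SSV}(A)$. The pivot can be found with $\lceil\log_2(n+1)\rceil$ evaluations on subsets of $A$. If $B\subseteq A$, then $I(B)$ is no earlier than $I(A)$, where $\bot$ counts as last.*

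*Proof.* Prefix utilities are nondecreasing, so binary search finds the pivot. Given the permutation, $I(A)=i$ exactly when $h$ lies in an interval whose length is the marginal contribution in (1). Replacing $A$ by $B$ cannot increase any prefix utility. □

The difference $e_{I(B)}-e_{I(A)}$ is therefore an unbiased estimate of the change, but it is too noisy.

*Example 4.2.* Let $m=1$ and $\mathcal U(S)=\mathbf 1[|S|>n/2]$. One exit changes the pivot with probability about $1/2$, so this difference has constant variance. However, the *time* of the pivot moves by only about $1/n$. We want an estimator that is small whenever the time moves little.

### 4.2 Estimating the Change

**Definition 4.3.** Let $B\subseteq A$. A probe is *local* for $(A,B)$ if both pivots exist and lie in the same shard $d_j$. In that case put $D=y_{I(B)}-y_{I(A)}\ge0$ and $w=1/\sqrt{s_j}$, and define

$$Z(A,B)=\mathbf 1[D\ge w]\,\big(e_{I(B)}-e_{I(A)}\big)+\min\{D,w\}\sum_{i\in d_j}\operatorname{sgn}(y_i)\,e_i,$$

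$$g(A,B)=\min\{1,D/w\}.$$

Otherwise define $Z(A,B)=e_{I(B)}-e_{I(A)}$ and $g(A,B)=\mathbf 1[I(A)\ne I(B)]$. The *gap* is $\bar g(A,B)=\mathbb E\,g(A,B)$.

Both $Z$ and $g$ are computed from the probe and the two pivots, without further evaluations.

**Lemma 4.4.** *The following hold.*

1. *$\mathbb E\,Z(A,B)=\mathrm{SSV}(B)-\mathrm{SSV}(A)$.*
2. *$\|Z(A,B)\|_2\le3g(A,B)$. Consequently, $\mathbb E\|Z(A,B)\|_2^2\le9\bar g(A,B)$ and $\|\mathrm{SSV}(B)-\mathrm{SSV}(A)\|_2\le3\bar g(A,B)$.*
3. *Every chain $A_0\supseteq A_1\supseteq\cdots$ satisfies $\sum_t\bar g(A_{t-1},A_t)\le\Gamma:=3RH_n$.*

*Proof.* (1) Condition on $(h,\rho)$. These determine whether each pivot exists and which shard contains it, so they determine whether the probe is local. By Lemma 4.1, it suffices to show that $Z$ and $e_{I(B)}-e_{I(A)}$ have the same conditional mean in the local case.

Let $V$ be the union of the shards before $d_j$. By monotonicity,

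$$y_{I(A)}=\min\Big\{\max_{i\in S}y_i:\ S\subseteq d_j,\ \mathcal U((V\cup S)\cap A)>h\Big\}.$$

This is a Lipschitz function of $y$, and its gradient is $e_{I(A)}$ wherever the times are distinct. The same holds for $B$. The event $D=w$ lies in finitely many hyperplanes. Hence, almost everywhere,

$$\nabla D=e_{I(B)}-e_{I(A)},\qquad \nabla\min\{D,w\}=\mathbf 1[D<w]\,\big(e_{I(B)}-e_{I(A)}\big).\tag{2}$$

For a bounded Lipschitz function $f$, integration by parts against the Laplace density gives $\mathbb E\,\partial_if=\mathbb E[f\operatorname{sgn}(y_i)]$. Apply this to $f=\min\{D,w\}$ for each $i\in d_j$. The second term of $Z$ then has the same mean as $\mathbf 1[D<w](e_{I(B)}-e_{I(A)})$. Adding the first term proves the claim.

(2) In the local case the two terms have norms at most $\sqrt2\,g$ and $g$. Otherwise $\|Z\|_2\le\sqrt2\,g$. The consequences follow from $g\le1$ and part (1).

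(3) Fix a probe. Along the chain its pivot only moves forward. A non-local step with $g=1$ moves it to a later shard or to $\bot$, which happens at most $m$ times. The displacements $D$ of the local steps in $d_j$ sum to at most $2\max_{i\in d_j}|y_i|$. Therefore

$$\sum_tg(A_{t-1},A_t)\le m+2\sum_j\sqrt{s_j}\,\max_{i\in d_j}|y_i|.$$

The variables $|y_i|$ are standard exponentials, so the maximum has mean $H_{s_j}$. Taking expectations and using $m\le R$ completes the proof. □

### 4.3 Total Movement

The same representation limits how much repricing exits can cause.

**Theorem 4.5.** *For every exit sequence, with remaining sets $A_0\supset A_1\supset\cdots$,*
$$\sum_t\|\mathrm{SSV}(A_t)-\mathrm{SSV}(A_{t-1})\|_1\le2m+8R\ln(2n).$$
*For Shapley value, the corresponding sum of $\ell_2$ norms is at most $1+8\ln(2n)$, which is optimal up to a constant factor.*

*Proof.* Use standard Gaussian times. Lemma 4.1 and (2) are unaffected. Condition on $(h,\rho)$, and let $v_t$ be the conditional mean of $e_{I(A_t)}-e_{I(A_{t-1})}$. By convexity it suffices to bound $\sum_t\|v_t\|$.

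The non-local steps contribute at most $2m$ in $\ell_1$, and at most $1$ when $m=1$. For a local step in $d_j$ with displacement $D_t$, Gaussian integration by parts gives $v_t=\mathbb E[D_t\,y]$. Choose unit vectors $a_t$ with $\langle a_t,v_t\rangle=\|v_t\|_2$. Summing over the local steps in $d_j$,

$$\sum_t\|v_t\|_2=\mathbb E\sum_tD_t\langle a_t,y\rangle\le2\,\mathbb E\Big[\max_i|y_i|\cdot\max_t|\langle a_t,y\rangle|\Big].$$

For at most $n$ standard Gaussians $X_l$, Jensen's inequality gives $\mathbb E\max_lX_l^2\le4\ln\sum_l\mathbb Ee^{X_l^2/4}\le4\ln(2n)$. By Cauchy–Schwarz, the sum above is at most $8\ln(2n)$. These $v_t$ are supported on $d_j$, so $\|v_t\|_1\le\sqrt{s_j}\|v_t\|_2$. Both upper bounds follow.

For $m=1$ and $\mathcal U(S)=\mathbf 1[S\ne\emptyset]$, the values of the exiting owners alone contribute $H_n$. □

## 5 MAINTAINING S-SHAPLEY VALUE

In this section, we give the update algorithm (Section 5.1) and extend it beyond monotone utilities (Section 5.2).

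### 5.1 Multilevel Updates

By Lemma 4.4, a change across a gap $\gamma$ can be estimated with a number of probes proportional to $\gamma$. Gaps of this size occur at most $\Gamma/\gamma$ times, so every scale has about the same total cost.

Two difficulties remain. Old pivots must be found before the data is erased, when the gap is still unknown. Also, once a probe has affected a published vector, later exits may depend on it. We therefore prepare probes at every scale, monitor the gaps with separate probes, and use each estimation probe only once.

For $\epsilon,\delta\in(0,1)$, set

$$\eta=\frac{\epsilon}{\sqrt n},\qquad L=\Big\lceil\log_2\frac{24}\eta\Big\rceil,\qquad\zeta=\frac{\eta}{2(L+1)},\qquad\beta=\frac{\delta}{2(L+1)(n+1)^2},\qquad\lambda=\ln\frac2\beta.$$

For $0\le\ell\le L$, set

$$\gamma_\ell=2^{-\ell},\qquad M_\ell=\lceil288\gamma_\ell\lambda/\zeta^2\rceil,\qquad W_\ell=\lceil3\lambda/\gamma_\ell\rceil.$$

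Level $\ell$ stores a past set of owners $X_\ell$ and an estimate $v_\ell$ of $\mathrm{SSV}(X_\ell)$. It is *live*, *expired*, or *spent*. Let Scratch($A$) be the mean of $e_{I(A)}$ over $M_0$ fresh probes.

> **Algorithm 1: Start($\ell_0,A,v$).**
>
> For $\ell=\ell_0,\dots,L$:
> 1. Set $X_\ell\leftarrow A$ and $v_\ell\leftarrow v$, and mark level $\ell$ live.
> 2. Replace its probes by $M_\ell$ fresh *estimation probes* and $W_\ell$ fresh *watch probes*.
> 3. Find and store the pivot $I(A)$ of each of these probes.

> **Algorithm 2: Multilevel Update Algorithm.**
>
> Initially, call Start($0,N$, Scratch($N$)) and perform Line 4 with $A=N$. After each exit, with remaining set $A$:
> 1. For each live level $\ell$, average $g(X_\ell,A)$ over its watch probes. If the average exceeds $2\gamma_\ell$, mark the level expired.
> 2. If no level is live, call Start($0,A$, Scratch($A$)).
> 3. Let $\ell$ be the largest live level. If $\ell<L$, let $\bar Z$ be the mean of $Z(X_\ell,A)$ over its estimation probes, mark level $\ell$ spent, and call Start($\ell+1,A,v_\ell+\bar Z$).
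> 4. Publish the Euclidean projection of $v_L$ onto the set of nonnegative vectors supported on $A$ with sum $\mathcal U(A)$.

Algorithm 2 satisfies D2, and Line 4 distributes the total payoff exactly.

**Theorem 5.1.** *Let $\mathcal U$ be monotone, and let each exit depend arbitrarily on $\mathcal U$ and the previously published vectors. With probability at least $1-\delta$, all vectors published by Algorithm 2 have $\ell_1$ error at most $\epsilon$, and its total cost, including initialization, is*
$$\tilde O(nR/\epsilon^2)\le\tilde O(n\sqrt{nm}/\epsilon^2).$$

*Proof.* **Concentration.** We first show that, with probability at least $1-\delta$, the following hold throughout the execution.

(a) A test in Line 1 causes expiry only if $\bar g(X_\ell,A)>\gamma_\ell$, and leaves the level live only if $\bar g(X_\ell,A)<4\gamma_\ell$.

(b) Every Scratch estimate is within $\ell_2$ distance $\zeta$ of the true vector. Every $\bar Z$ computed for a pair with $\bar g(X_\ell,A)<4\gamma_\ell$ is within $\zeta$ of the true change.

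Consider a fixed pair of sets. By the Chernoff bounds, (a) fails with probability at most $e^{-W_\ell\gamma_\ell/3}\le\beta$. For (b), apply Fact 3.1 with $b=3$ and $V=36\gamma_\ell$. Since $\gamma_\ell>\eta/48\ge\zeta/24$, each of its two error terms is at most $\zeta/2$. The same calculation with $\ell=0$ covers Scratch.

To handle adaptivity, draw in advance separate probes for every possible level and starting time, and for every possible call to Scratch. Fix one batch of probes and condition on all other randomness, including that of the owners.

An estimation or Scratch batch has no effect before its only use. The sets on which it is used are therefore fixed by the conditioning. For a watch batch, consider the modified execution in which this batch never causes expiry. That execution is fixed by the conditioning and tests the batch on at most $n$ pairs. Every test of the batch in the real execution, including one that causes expiry, is among these tests. A union bound over at most $2(L+1)(n+1)^2$ events proves (a) and (b). We assume them from now on.

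**Accuracy.** By induction over the execution,
$$\|v_\ell-\mathrm{SSV}(X_\ell)\|_2\le(\ell+1)\zeta.$$
Indeed, Line 3 uses a level that has just passed its test, adds error at most $\zeta$, and passes the result only to higher levels.

At Line 4, level $L$ has either just started or just passed its test. Lemma 4.4(2) gives
$$\|v_L-\mathrm{SSV}(A)\|_2\le(L+1)\zeta+12\gamma_L\le\eta.$$
The projection is onto a convex set containing $\mathrm{SSV}(A)$, so it does not increase this distance. The $\ell_1$ error is at most $\sqrt n\,\eta=\epsilon$.

**Cost.** Let $E_\ell$ count the expirations of level $\ell$, and let $N_\ell$ count its starts after the first. The expirations correspond to non-overlapping parts of the exit sequence, each with gap above $\gamma_\ell$. Lemma 4.4(3) holds for every chain, so $E_\ell\le\Gamma2^\ell$.

A level restarts only when it is expired or spent. Level $L$ is never spent, so $N_L\le E_L$. Level $\ell<L$ becomes spent exactly when level $\ell+1$ restarts and level $\ell$ does not. This happens $N_{\ell+1}-N_\ell$ times, so $N_\ell\le E_\ell+N_{\ell+1}-N_\ell$. It follows that
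$$2^{-\ell}N_\ell\le\Gamma/2+2^{-(\ell+1)}N_{\ell+1},\qquad\text{and hence}\qquad N_\ell\le(L+1)\Gamma2^\ell.$$

Each start of level $\ell$ accounts for at most $3M_\ell$ pivot searches on estimation and Scratch probes. The initialization and each exit account for at most $2W_\ell$ searches on watch probes. The total number of searches is
$$O\big(L^2\Gamma\lambda/\zeta^2+n2^L\lambda\big)=\tilde O\big(nR/\epsilon^2+n^{3/2}/\epsilon\big).$$
Each search costs $O(\log n)$ evaluations, and Line 4 costs one. Since $R\ge\sqrt n$, the theorem follows. □

### 5.2 Stable Non-monotone Utilities

In practice, adding an owner can harm a model. It is enough that the harm be bounded. Let $b(S)$ be the number of shards that $S$ meets.

**Corollary 5.2.** *Let $\mathcal U$ be a utility, not necessarily monotone. Suppose that for a known $c\ge0$, all $S$ and $j$, and all $i\in S\cap d_j$,*
$$\mathcal U(S)-\mathcal U(S\setminus\{i\})\ge-\frac c{|S|}-\frac c{b(S)\,|S\cap d_j|}.\tag{3}$$
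*Then the accuracy guarantee of Theorem 5.1 can be attained at cost $\tilde O((1+c)^2nR/\epsilon^2)$.*

*Proof.* Let $F(\emptyset)=0$, and otherwise
$$F(S)=H_{|S|}+\frac1{b(S)}\sum_jH_{|S\cap d_j|}+(1+H_n)H_{b(S)}.$$
Adding $i$ to $S\setminus\{i\}$ raises the first term by $1/|S|$. If $S\setminus\{i\}$ meets $d_j$, the second term rises by $1/(b(S)|S\cap d_j|)$ and the third is unchanged. Otherwise the second term falls by at most $H_n/b(S)$ and the third rises by $(1+H_n)/b(S)$.

Thus $\mathcal U+cF$ is monotone, with values in $[0,1+4cH_n^2]$. Normalize it and run Algorithm 2 with error $\epsilon/(1+4cH_n^2)$. Then undo the normalization and subtract the S-Shapley value of $cF$, which requires no evaluation of $\mathcal U$. □

The first term in (3) is the order of uniform stability of regularized learning with a convex Lipschitz loss [5]. The second is the corresponding order when one such model is trained per shard and their predictions are averaged.

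## 6 LOWER BOUNDS

In this section, we describe a layout of owners (Section 6.1) and use it to bound the costs of updating (Section 6.2) and forgetting (Section 6.3).

Throughout, all shards have size $s=n/m\ge2$. We fix a constant $c>0$ and take $n$ sufficiently large in terms of $c$. An algorithm may make an expected $n^c$ evaluations before the first exit *free of charge*. A quantity is *negligible* if it is $n^{-\omega(1)}$.

### 6.1 Pairs, Groups, and Codewords

Fix a prime $q\in[\ln^2n,2\ln^2n]$, and put $r=\lceil\sqrt q\rceil$. A *group* is a set of $q^2$ owners, identified with $\mathbb F_q\times\mathbb F_q$. Its *codewords* are the graphs of the polynomials of degree less than $r$. There are $q^r$ codewords, each of size $q$, and any two share fewer than $r$ owners. Note that $q^r=n^{\omega(1)}$ and $q^r=e^{o(q)}$.

Generate the sharded permutation from independent uniform times in $[0,1]$, one for each shard and one for each owner.

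**Lemma 6.1.** *There are $p=\tilde\Omega(n)$ pairs $\{u_i,u_i'\}$, each inside a shard, and $\lfloor p/q^2\rfloor$ groups, all mutually disjoint, with the following property. For each paired owner $u$ there is a uniform variable $x\in[0,1]$ such that, given $x$, the members of any one group precede $u$ independently with probability $x$.*

*Proof.* If $m<4q^2$, put everything in one shard, take $p=\lfloor s/4\rfloor$, and let $x$ be the time of $u$.

Otherwise put $\lfloor s/2\rfloor$ pairs in each of $\lfloor m/2\rfloor$ shards, so that $n/9\le p\le n/4$. The other shards contain at least $m/(4q^2)$ disjoint blocks of $q^2$ shards. Each block supplies $s$ groups whose members lie in distinct shards. This gives at least $n/(4q^2)\ge p/q^2$ groups. Let $x$ be the time of the shard of $u$. □

In particular, among any $b$ members of a group, the number that precede $u$ is uniform on $\{0,\dots,b\}$. Given this number and $x$, those members form a uniformly random subset.

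### 6.2 The Cost of Updating

We construct a nearly additive utility in which a few exits uncover a new vector of $p$ hidden parameters. To keep the utility monotone, each such stage uses up a share $\tilde O(\sqrt s/n)$ of the total utility. This leaves room for about $n/\sqrt s=\sqrt{nm}$ stages.

**Theorem 6.2.** *Let $n^{-c}\le\epsilon\le1/2400$ and $4\ln^4n\le k\le n$. For every $\epsilon$-accurate algorithm, there are a monotone utility and a fixed sequence of at most $k$ exits on which its expected cost is*
$$\tilde\Omega\big(\min\{k,\sqrt{nm}\}\cdot n/\epsilon^2\big).$$

*Proof.* Run a constant number of independent copies of the algorithm, and select an output within $2\epsilon$ of more than half of the outputs, if there is one. We may thus assume that each published vector has error at most $3\epsilon$ with probability at least $399/400$. We may also assume that the expected total number of evaluations on the random instance below is at most $n^{3+2c}$, since otherwise the theorem already holds.

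**The utility.** Put $\Lambda=1+\lceil\sqrt{sq}\rceil$ and
$$K=\min\{\lfloor p/(\Lambda q^2)\rfloor,\lfloor k/q^2\rfloor\}=\tilde\Omega(\min\{k,\sqrt{nm}\}).$$
Let $P$ be the set of paired owners, and let $G$ be the union of $K$ groups $G_1,\dots,G_K$.

A *key* is a subset of a codeword with size in $[q/4,3q/4]$. Since $q/4\ge r$, each key lies in exactly one codeword. A coalition $S$ *has key* $\kappa$ if its intersection with the first group that it meets is the key $\kappa$.

Let $\Delta=1200\epsilon\le1/2$. For each codeword $C$, independently draw $\theta_C\in[-\Delta,\Delta]^p$, with independent coordinates from the density in Fact 3.2. Given these vectors, independently draw for each key $\kappa\subseteq C$ a vector $\sigma^\kappa\in\{-1,1\}^p$ with independent coordinates and mean $\theta_C$. If $S$ has key $\kappa$, put
$$X(S)=\sum_{i=1}^p\sigma_i^\kappa\big(\mathbf 1[u_i\in S]-\mathbf 1[u_i'\in S]\big).$$
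If $S$ has no key, put $X(S)=0$. Writing clip for truncation to $[-\Lambda,\Lambda]$, define

$$\mathcal U(S)=\frac{|S\cap P|+2\Lambda|S\cap G|+\operatorname{clip}(X(S))}{4p}.\tag{4}$$

Adding an owner of $P$ raises the first term by $1$ and changes the last by at most $1$. Adding an owner of $G$ raises the second term by $2\Lambda$ and changes the last by at most $2\Lambda$. So $\mathcal U$ is monotone. Moreover, $\mathcal U(\emptyset)=0$ and $\mathcal U(N)=(2p+2\Lambda Kq^2)/(4p)\le1$.

**The exits.** Choose independent uniform codewords $C_\tau\subset G_\tau$, and put $C_0=\emptyset$. In stage $\tau=1,\dots,K$, the owners of $C_{\tau-1}$ and of $G_\tau\setminus C_\tau$ exit. There are at most $Kq^2\le k$ exits.

Fix $\tau$. Let $A$ be the set remaining after this stage, let $Q$ be the cost of the stage, and write $C=C_\tau$. It suffices to prove that $\mathbb EQ=\tilde\Omega(n/\epsilon^2)$.

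**The values reveal $\theta_C$.** Let $S$ be the set of predecessors of $u_i$ in $A$. Adding $u_i$ raises the numerator of (4) by a number in $[0,2]$. If $|X(S)|<\Lambda$, this number is $1+\sigma_i^\kappa$ when $S$ has key $\kappa$, and $1$ when $S$ has no key. The same holds for $u_i'$, with $1-\sigma_i^\kappa$.

Condition on all times except those of the other paired owners. This fixes the key. Pairs in other shards contribute zero to $X(S)$, and pair $i$ contributes at most $1$ in absolute value. The remaining pairs contribute at most $s/2$ independent symmetric terms in $[-1,1]$. By Hoeffding's inequality,
$$\Pr[|X(S)|\ge\Lambda]\le2e^{-(\Lambda-1)^2/s}\le2e^{-q}.$$

By Lemma 6.1, each key $\kappa\subseteq C$ occurs with probability
$$a_\kappa=\frac1{(q+1)\binom q{|\kappa|}}\le2^{-q/4},$$
and $\mu=\sum_{\kappa\subseteq C}a_\kappa\ge1/3$. The later groups are intact. A uniform subset of size $l$ of a group lies in a given codeword with probability at most $q^{-l}$. Hence $S$ has a key in a later group with probability at most $nq^{r-q/4}$, which is negligible. Consequently,

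$$\psi_i:=\frac{2p}\mu\big(\mathrm{SSV}_{u_i}(A)-\mathrm{SSV}_{u_i'}(A)\big)=\sum_{\kappa\subseteq C}\frac{a_\kappa}\mu\,\sigma_i^\kappa+\text{(negligible)}.\tag{5}$$

Given $\theta_C$, this sum has mean $\theta_{C,i}$ and variance at most $3\cdot2^{-q/4}$. Thus $\mathbb E|\psi_i-\theta_{C,i}|$ is negligible.

Define $\hat\theta_i$ by substituting the published values into $\psi_i$ and truncating to $[-\Delta,\Delta]$. Then
$$\mathbb E\|\hat\theta-\theta_C\|_1\le6p\cdot3\epsilon+\frac{2\Delta p}{400}+\text{(negligible)}\le\frac{p\Delta}{40}.$$
Every coordinate error is at most $2\Delta$, so

$$\mathbb E\|\hat\theta-\theta_C\|_2^2\le p\Delta^2/20.\tag{6}$$

**Each evaluation reveals little.** Fix the algorithm's coins, the exits, and all the vectors $\theta$. Consider the transcript of answers through stage $\tau$. We may assume that no evaluation is repeated, so there are finitely many transcripts.

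Each answer depends on at most one $\sigma^\kappa$ and has at most $2\Lambda+1$ possible values. The sign vectors that produce a given transcript therefore form a product set $\prod_\kappa\mathcal R_\kappa$. The transcript has probability $\prod_\kappa\Pr[\sigma^\kappa\in\mathcal R_\kappa]$. The gradient of its logarithm with respect to $\theta_C$ is $\sum_{\kappa\subseteq C}z_\kappa$, where
$$z_\kappa=\mathbb E[\xi^\kappa\mid\sigma^\kappa\in\mathcal R_\kappa],\qquad\xi_i^\kappa=\frac{\sigma_i^\kappa}{1+\theta_{C,i}\sigma_i^\kappa}.$$
The sign vectors remain independent given the transcript. Thus $\mathbb E\langle z_\kappa,z_{\kappa'}\rangle=\mathbb E\langle\xi^\kappa,\xi^{\kappa'}\rangle=0$ for $\kappa\ne\kappa'$.

The coordinates of $\xi^\kappa$ are independent, have mean zero, and lie in intervals of length at most $8/3$. Hoeffding's lemma gives $\mathbb Ee^{\langle a,\xi^\kappa\rangle}\le e^{\|a\|_2^2}$ for every vector $a$. By Jensen's inequality, $\Pr[\sigma^\kappa\in\mathcal R_\kappa]\,e^{\langle a,z_\kappa\rangle}\le e^{\|a\|_2^2}$. Taking $a=z_\kappa/2$ yields
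$$\|z_\kappa\|_2^2\le4\ln\frac1{\Pr[\sigma^\kappa\in\mathcal R_\kappa]}.$$

This logarithm is the sum of $-\ln\Pr[\text{answer}\mid\text{earlier answers}]$ over the evaluations with key $\kappa$. Each summand has conditional mean at most $\ln(2\Lambda+1)$. Let $Q_C$ count the evaluations in the transcript whose key lies in $C$, and let $\mathcal I_i$ be the Fisher information of the transcript about $\theta_{C,i}$. We obtain

$$\sum_{i=1}^p\mathcal I_i=\sum_{\kappa\subseteq C}\mathbb E\|z_\kappa\|_2^2\le4\ln(2\Lambda+1)\,\mathbb EQ_C.\tag{7}$$

**Conclusion.** Now average over all randomness. The codeword $C$ is independent of the execution before stage $\tau$, so $\mathbb EQ_C\le\mathbb EQ+n^{3+2c}/q^r\le\mathbb EQ+1$.

Apply Fact 3.2 to each $\theta_{C,i}$, conditionally on the coins, the exits, and the other parameters. Convexity of $t\mapsto1/t$, together with (6) and (7), gives
$$\frac{\Delta^2}{20}\ge\Big(\frac{4\ln(2\Lambda+1)(\mathbb EQ+1)}p+\frac{\pi^2}{\Delta^2}\Big)^{-1}.$$
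Since $\pi^2<10$, we get $\mathbb EQ=\Omega(p/(\epsilon^2\log n))$. Sum over the $K$ stages, and fix a utility and exit sequence whose expected cost is at least the average. □

Calling Scratch after each of $k$ exits costs $\tilde O(kn/\epsilon^2)$. Algorithm 2, stopped if it exceeds its budget, costs $\tilde O(n\sqrt{nm}/\epsilon^2)$. The cheaper of the two matches Theorem 6.2, which proves the main result.

*Remark 6.3.* The construction also explains the form of Theorem 5.1.

- *Amortization is necessary.* A stage has at most $q^2$ exits, so some single exit has expected cost $\tilde\Omega(n/\epsilon^2)$.
- *Some restriction on the utility is necessary.* Remove the term $2\Lambda|S\cap G|$ from (4). The utility still lies in $[0,1]$, because $|X(S)|\le|S\cap P|$. The proof now permits $K=\lfloor p/q^2\rfloor$ stages. So arbitrary bounded utilities require $\tilde\Omega(n/\epsilon^2)$ amortized evaluations per exit.

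### 6.3 The Cost of Forgetting

Algorithm 2 can overlook a recent exit whose effect is still small. A forgetting algorithm cannot do so, because it must treat recent and old exits alike whenever the remaining data does not distinguish them.

**Theorem 6.4.** *There is an absolute constant $c_0>0$ such that the following holds for $\epsilon\le c_0/\ln n$. Every $\epsilon$-accurate, $\frac1{10}$-forgetting algorithm has expected cost $\tilde\Omega(n^2)$ on some monotone utility and fixed exit sequence.*

*Proof.* As before, we may assume that the expected total number of evaluations is polynomial in $n$.

**The utility.** Put $b=4\lceil\log_2n\rceil$ and $K=40\lfloor p/(40q^2)\rfloor=\tilde\Omega(n)$. Choose $c_0$ so that $12(b+1)\epsilon\le1/1000$. From Lemma 6.1, take the owners $u_1,\dots,u_K$, groups $G_1,\dots,G_{K/20}$, and a set $J$ of $b$ owners in one further group.

Give each coalition $S$ an *address* $a(S)\in\{1,\dots,K\}$ that depends only on $S\cap J$. For each size in $[b/4,3b/4]$ there are at least $2^{b/4}\ge K$ subsets of $J$. Assign them so that every address receives at least a $1/(2K)$ fraction. Assign the other subsets arbitrarily.

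Give each codeword $C$ of $G_1,\dots,G_{K/20}$ an independent uniform *label* $\chi(C)\in\{1,\dots,K\}$. Say that $C$ *blocks* $S$ if $C\cap S=\emptyset$ and $\chi(C)=a(S)$. Define
$$\mathcal U(S)=\frac{|S\cap J|+\mathbf 1[u_{a(S)}\in S\text{ and no codeword blocks }S]}{b+1}.$$
Adding an owner outside $J$ cannot lower the indicator. Adding an owner of $J$ raises the first term by $1$ and lowers the indicator by at most $1$. So $\mathcal U$ is a monotone utility.

In stage $\tau$, the owners of an independent uniform codeword $C_\tau\subset G_\tau$ exit. Fix $\tau\in[K/40,K/20]$. Let $A$ be the set remaining after this stage, and let $Y=\{\chi(C_1),\dots,\chi(C_\tau)\}$.

**The values reveal $Y$.** If $a\in Y$, every subset of $A$ with address $a$ is blocked, so $\mathrm{SSV}_{u_a}(A)=0$.

Suppose $a\notin Y$. Let $S$ be the set of predecessors of $u_a$ in $A$, and let $x$ be as in Lemma 6.1. With probability at least $3/8$, both $x\ge1/8$ and $|S\cap J|\in[b/4,3b/4]$. Hence $\Pr[x\ge1/8,\ a(S)=a]\ge3/(16K)$. Each codeword other than $C_1,\dots,C_\tau$ retains at least $q-r$ owners. The probability that $x\ge1/8$ and $S$ misses one of these codewords is at most $nq^r(7/8)^{q-r}$, which is negligible. Therefore
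$$\mathrm{SSV}_{u_a}(A)\ge\frac1{6K(b+1)}.$$

Let $\hat Y$ be the set of $a$ for which the published value of $u_a$ is below $1/(12K(b+1))$. Replace $\hat Y$ by $\emptyset$ if it has more than $K/10$ elements. If the published vector has error at most $\epsilon$, then at most $K/1000$ addresses are misclassified, and no replacement occurs.

**A forgetting algorithm finds the newest label.** The number of $t\le\tau$ with $\chi(C_t)\notin\hat Y$ is at most $|Y\setminus\hat Y|+(\tau-|Y|)$. Also, $\mathbb E(\tau-|Y|)\le\tau^2/(2K)$. Thus
$$\frac1\tau\sum_{t\le\tau}\Pr[\chi(C_t)\notin\hat Y]\le\frac13+\frac K{1000\tau}+\frac\tau{2K}<\frac25.$$

Exchanging the labels of $C_t$ and $C_\tau$ preserves the distribution of the labels. It also preserves $\mathcal U$ on subsets of $A$, since they miss both codewords. By D3, $\Pr[\chi(C_\tau)\in\hat Y]\ge\Pr[\chi(C_t)\in\hat Y]-1/10$ for every $t\le\tau$. Hence

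$$\Pr[\chi(C_\tau)\in\hat Y]\ge\frac12.\tag{8}$$

**Finding the newest label is expensive.** Let $\mathcal U^\circ$ be defined like $\mathcal U$, except that $C_\tau$ blocks nothing. Run the algorithm on $\mathcal U^\circ$ with the same coins and exits. The two utilities can differ at $S$ only if $C_\tau$ is the sole codeword blocking $S$.

The real run before stage $\tau$ is independent of $C_\tau$, and each evaluated coalition has at most one sole blocker. The probability that the two runs differ before stage $\tau$ is therefore at most $\mathrm{poly}(n)/q^r$, which is negligible.

Let $Y^\circ$ consist of the set $\hat Y$ from the run on $\mathcal U^\circ$, together with the addresses of that run's first $K/10$ evaluations in stage $\tau$. Then $|Y^\circ|\le K/5$, and $Y^\circ$ is independent of $\chi(C_\tau)$. So $\Pr[\chi(C_\tau)\in Y^\circ]\le1/5$.

Suppose that the runs agree before stage $\tau$, that $\chi(C_\tau)\notin Y^\circ$, and that the real run makes at most $K/10$ evaluations in the stage. Then the runs agree throughout the stage, and $\chi(C_\tau)\notin\hat Y$. By (8), the real run therefore makes more than $K/10$ evaluations in stage $\tau$ with probability at least $1/2-1/5-o(1)\ge1/4$.

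Summing over $\tau$ gives expected cost at least $(K/40)^2=\tilde\Omega(n^2)$. Some fixed instance attains this average. □

Recomputation is $0$-forgetting and costs $\tilde O(n^2)$ for $n$ exits at $\epsilon=c_0/\ln n$. At this accuracy, maintaining Shapley value costs $\tilde\Theta(n^{3/2})$ in total, while unlearning it costs $\tilde\Theta(n^2)$.

## 7 CONCLUSION AND FUTURE WORK

In this paper, we determined the cost of maintaining data values under exits, up to logarithmic factors. For monotone utilities and equal shards of size at least two, it is $\tilde\Theta(\sqrt{nm}/\epsilon^2)$ amortized evaluations per exit. If the published values must also forget the exited owners, recomputation is essentially optimal at error of order $1/\log n$.

These are worst-case bounds in the black-box model. We have not optimized the logarithmic factors or tested the algorithm experimentally. It remains open whether randomly ordered exits are cheaper than adversarial ones, and how the cost of forgetting depends on $\epsilon$.
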